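\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newdefinition{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\WX}{\overline{\mathbf{X}}\,}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\tc}{\mathit{tc}}
\newcommand{\col}{\mathit{col}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\begin{frontmatter}
\title{The Smallest Pruned Tableau for a Property in Finite Linear-Time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

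\begin{abstract}
The tableau construction for Finite LTL turns a formula into a non-deterministic finite automaton (NFA) whose states are sets of subformulas. This paper asks how small that automaton can be made if the formula may be replaced by any equivalent one and the tableau may then be \emph{pruned}, that is, stripped of states and transitions in any way that preserves its language. For a buffer of capacity $n$, which has an NFA with $n+1$ states, the least possible number of pairwise inequivalent states is exactly $2^n$. For Finite LTL properties that have an $n$-state NFA, the worst case is at least $2^{n^2/4-O(n)}$, even with one atomic proposition, and at most $2^{O(n^2\log n)}$, with any number of propositions. Putting an automaton into tableau form can therefore cost more than determinizing it. The general upper bound relies on pruning and on very long formulas.
\end{abstract}
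\end{frontmatter}

\section{Introduction}

Tableau methods~\cite{wolper} are a standard way of obtaining automata from formulas of linear-time temporal logic (LTL). Huang and Cleaveland~\cite{hc} give such a method for \emph{Finite LTL}, whose models are finite and possibly empty sequences. From a formula $\phi$ they build an NFA $M_\phi$ with at most $2^{|\phi|}$ states, each of which is a set of subformulas of $\phi$. They present this link between states and subformulas as a principal benefit of the method, since it supports the debugging of formulas and query checking.

It is natural to ask what the link costs. For a fixed formula the question has little content, because a trivial property can be written so clumsily that its tableau is huge. Translators therefore rewrite their input and discard redundant parts of their output. If both steps were performed perfectly, would the result be close to a minimal NFA?

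We show that it would not, and we determine the worst case up to a logarithmic factor in the exponent. Define the \emph{tableau complexity} $\tc(L)$ of a language $L$ by choosing any formula for $L$, deleting states and transitions from its tableau without changing the language, and counting the remaining states up to logical equivalence; $\tc(L)$ is the least count obtainable. The results are as follows.
\begin{enumerate}
\item The language $D_n$ of a buffer of capacity $n$ that starts and ends empty has an NFA with $n+1$ states, and $\tc(D_n)=2^n$ (Theorem~\ref{thm:buffer}).
\item For each $m\ge2$ there is a Finite LTL property $L_m$ over one atomic proposition that has an NFA with $2m+1$ states and satisfies $\tc(L_m)\ge2^{m^2-2}$ (Theorem~\ref{thm:quadratic}).
\item Every Finite LTL property with an $n$-state NFA has a pruned tableau with $2^{O(n^2\log n)}$ states (Theorem~\ref{thm:upper}). The NFA itself need not be counter-free.
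\end{enumerate}

The lower bounds rest on one observation: if two cycles of a tableau read the same sequence and share a state, even at different moments, then after enough repetitions the tableau cannot tell them apart. The upper bound rests on a condition that suffices for labeling the states of an NFA by sets of subformulas, together with an economical way of enforcing that condition.

Section~2 discusses earlier work, and Section~3 gives the definitions. Section~4 proves the lower bounds. Section~5 establishes the labeling condition, which Section~6 uses to prove the upper bound. Section~7 concludes.

\section{Background}

This section describes the closest earlier results and the ideas we borrow. We know of no previous study of tableau size minimized over all equivalent formulas.

Etessami and Holzmann~\cite{eh} and Somenzi and Bloem~\cite{sb} use rewrite rules to obtain smaller automata from LTL formulas. Gastin and Oddoux~\cite{go} translate through very weak alternating automata, and Sulzmann and Thiemann~\cite{st} explain how such automata correspond to tableaux. These works concern infinite sequences and particular translations.

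Maler and Pnueli~\cite{mp} prove exponential upper and lower bounds for decomposing deterministic automata into cascades, and apply the decomposition to temporal logic. Theirs is the nearest precedent for Theorem~\ref{thm:buffer}. A bounded counter is the familiar hard example in that setting, and we claim no novelty for choosing it. Borelli et al.~\cite{bgmm,bbgmz} study the height and representation size of cascades of reset automata. A cascade is deterministic and maintains all of its components at all times, whereas a pruned tableau may guess, and carries only the obligations it has chosen. Lower bounds for cascades therefore do not transfer directly. For upper bounds, determinizing the reverse of an NFA and then decomposing it gives a doubly exponential number of states.

Etessami and Wilke~\cite{ew} prove lower bounds on the nesting of until operators. Boker, Lehtinen and Sickert~\cite{bls} study the length of formulas obtained from automata, and find a quadratic blow-up for unary NFAs. These results measure formulas rather than their tableaux. Our $L_m$ uses two cycles of coprime lengths, a device familiar from unary automata~\cite{chrobak}.

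The recursion in Section~4 resembles the memory lower bound of Dziembowski, Jurdzi\'nski and Walukiewicz~\cite{djw}. Section~5 uses Simon's factorization theorem~\cite{simon}. Section~6 draws on the chains of the holonomy decomposition~\cite{eilenberg}, the removal of paths from a run graph one at a time~\cite{kv}, and latest appearance records~\cite{gh}. Lemma~\ref{lem:chains} is a counting variant of Jecker's theorem~\cite{jecker} that chains of regular $\mathcal D$-classes of Boolean matrices have quadratic length.

\section{Finite LTL and Pruned Tableaux}

Fix a finite non-empty set $\AP$ of atomic propositions, and let $\Sigma=2^{\AP}$. A sequence $\pi=\pi_0\ldots\pi_{\ell-1}\in\Sigma^*$ has \emph{positions} $0,\ldots,\ell$. We write $\pi[s,t]$ for $\pi_s\ldots\pi_{t-1}$ and $\pi(s)$ for $\pi[s,\ell]$. NFAs may have several start states.

Formulas are in positive normal form (PNF): they are built from $\true$, $\false$, $a$ and $\lnot a$, for $a\in\AP$, using $\land$, $\lor$, $\mathbf X$, $\overline{\mathbf X}$, $\mathbf U$ and $\mathbf R$. The semantics is that of~\cite{hc}:
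\begin{itemize}
\item $\pi\models a$ iff $\pi\ne\varepsilon$ and $a\in\pi_0$;
\item $\pi\models\X\psi$ iff $\pi\ne\varepsilon$ and $\pi(1)\models\psi$;
\item $\pi\models\alpha\U\beta$ iff for some $t\le|\pi|$ we have $\pi(t)\models\beta$, and $\pi(s)\models\alpha$ for all $s<t$.
\end{itemize}
The Boolean operators are standard, and $\overline{\mathbf X}$ and $\mathbf R$ are the duals of $\mathbf X$ and $\mathbf U$. The formula $\fin=\WX\false$ holds only of $\varepsilon$. We write $\den\phi$ for the set of models of $\phi$ and $S(\phi)$ for its set of subformulas. A set of formulas is read as a conjunction.

A language is definable in LTL iff it is \emph{star-free}, meaning that its syntactic monoid is finite and satisfies $m^k=m^{k+1}$ for some $k$ and all elements $m$~\cite{dg}. The same holds of Finite LTL, which is first-order expressible, encodes LTL on non-empty sequences~\cite{hc}, and defines $\{\varepsilon\}$.

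\begin{definition}[Tableau]
For families of sets, let $\mathcal F\otimes\mathcal G=\{O\cup O'\mid O\in\mathcal F,\ O'\in\mathcal G\}$. The \emph{options} of a formula on $A\in\Sigma$ are defined as follows. A literal or constant has the single option $\emptyset$ if it is true of $A$, and none otherwise. Further,
\begin{align*}
\opt_A(\X\psi)=\opt_A(\WX\psi)&=\{\{\psi\}\},\\
\opt_A(\alpha\lor\beta)&=\opt_A(\alpha)\cup\opt_A(\beta),\\
\opt_A(\alpha\land\beta)&=\opt_A(\alpha)\otimes\opt_A(\beta),\\
\opt_A(\alpha\U\beta)&=\opt_A(\beta)\cup(\opt_A(\alpha)\otimes\{\{\alpha\U\beta\}\}),\\
\opt_A(\alpha\R\beta)&=\opt_A(\beta)\otimes(\opt_A(\alpha)\cup\{\{\alpha\R\beta\}\}).
\end{align*}
The \emph{tableau} $M_\phi$ has the subsets of $S(\phi)$ as states and $\{\phi\}$ as its start state. State $q$ is accepting iff $\varepsilon\models q$. There is a transition $(q,A,q')$ iff $q'$ is obtained by choosing one option on $A$ for each formula in $q$ and taking their union.
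\end{definition}

\noindent
This is the automaton of~\cite{hc}, when the clauses of its automaton normal form are computed by distributing $\land$ over $\lor$. It is proved there that $L(M_\phi)=\den\phi$.

\begin{lemma}[Soundness of Options]\label{lem:sound}
If $O\in\opt_A(\psi)$, then $O\subseteq S(\psi)$, and $\pi\models O$ implies $A\pi\models\psi$. Hence if $x$ leads from $q$ to $q'$ in $M_\phi$ and $\pi\models q'$, then $x\pi\models q$.
\end{lemma}
\begin{proof}
By induction on $\psi$, using $\alpha\U\beta\equiv\beta\lor(\alpha\land\X(\alpha\U\beta))$ and its dual, and then by induction on $x$.
\end{proof}

\begin{definition}[Tableau Complexity]
A \emph{pruned tableau for $L$} is an NFA with language $L$ that is obtained by deleting states and transitions (possibly none) from some $M_\phi$ with $\den\phi=L$. Its \emph{size} is the number of logical-equivalence classes of its states. For star-free $L$, $\tc(L)$ is the least size of a pruned tableau for $L$.
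\end{definition}

\noindent
Lower bounds on $\tc$ thus apply to the reachable part of every tableau for $L$, and they survive a final merging of equivalent states.

\section{Lower Bounds on Tableau Complexity}

\subsection{Cycles in a Tableau}

We begin with the property of tableaux from which both lower bounds follow. Note that $i$ and $j$ may differ in its statement.

\begin{lemma}[Crossing Cycles]\label{lem:cross}
Let $p_0\ldots p_m$ and $q_0\ldots q_m$ be cycles of $M_\phi$ that read the same sequence $w$, and suppose $p_i\equiv q_j$ for some $i$ and $j$. Let $k=|S(\phi)|$. Then $y\models p_0$ implies $w^ky\models q_0$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Otherwise read the subscripts of states modulo $m$, and let $\pi=w^ky$. By Lemma~\ref{lem:sound}, $\pi(t)\models p_t$ for $0\le t\le km$. List $S(\phi)$ as $\psi_1,\ldots,\psi_k$, with each formula after its proper subformulas. Let $H(b,t)$ be the statement
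\[
\text{if }\psi_b\in q_t\text{ then }\pi(t)\models\psi_b .
\]
We prove $H(b,t)$ for all $0\le t\le(k-b)m$ by induction on $b$. The instances with $t=0$ give the lemma.

Fix $b$ and $t$. We first find $t'\in[t,t+m]$ for which $H(b,t')$ holds. If some state of the second cycle omits $\psi_b$, choose $t'$ so that $q_{t'}$ is that state. Otherwise $\psi_b\in q_j$, and we choose $t'\equiv i\pmod m$. Then $\pi(t')$ satisfies $p_i$, hence $q_j$, hence $\psi_b$.

Next, $H(b,s+1)$ implies $H(b,s)$ whenever $t\le s<t'$. Indeed, if $\psi_b\in q_s$ then $q_{s+1}$ contains an option of $\psi_b$ on $\pi_s$. The members of this option are formulas $\psi_c$ with $c\le b$. They hold of $\pi(s+1)$, by assumption when $c=b$ and by the induction hypothesis when $c<b$, as $s+1\le(k-c)m$. So $\pi(s)\models\psi_b$ by Lemma~\ref{lem:sound}. Descending from $t'$ gives $H(b,t)$.
\end{proof}

\subsection{Counting States}

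For the rest of this section let $\AP=\{a\}$, and call the two letters $u=\{a\}$ and $d=\emptyset$. The \emph{height} $\|x\|$ of a sequence is its number of $u$'s minus its number of $d$'s. Define
\[
D_0=\{\varepsilon\},\qquad D_n=(uD_{n-1}d)^* .
\]
Thus $D_n$ consists of the sequences of height $0$ whose prefixes all have height in $[0,n]$.

\begin{lemma}[Doubling]\label{lem:double}
Suppose that $L$ contains $D_n$ but contains no sequence of height $1$ whose prefixes all have height in $[0,n+1]$. Then every pruned tableau $T$ for $L$ has size at least $2^n$.
\end{lemma}
\begin{proof}
Say that a path of $T$ \emph{occurs at height $i$} if it is a segment of an accepting run on a member of $D_n$, and the input read before the segment has height $i$. For $i,k\ge0$ with $i+k\le n$, say that a set $K$ of equivalence classes of states \emph{carries} $(i,k)$ if every $w\in D_k$ is read by a path that occurs at height $i$ and stays within $K$. The set of all classes carries $(0,n)$. We show by induction on $k$ that $|K|\ge2^k$ whenever $K$ carries $(i,k)$.

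If $k=0$ then $K\ne\emptyset$, since even an empty path visits a state. Let $k\ge1$. As $D_{k-1}\subseteq D_k$ and $uD_{k-1}d\subseteq D_k$, the set $K$ carries both $(i,k-1)$ and $(i+1,k-1)$. For $b\in\{0,1\}$ choose a minimal $K_b\subseteq K$ carrying $(i+b,k-1)$. It suffices to prove that $K_0$ and $K_1$ are disjoint.

Suppose that both contain a class $c$. By minimality there is $w_b\in D_{k-1}$ such that every path that reads $w_b$, occurs at height $i+b$ and stays within $K_b$ visits $c$. Let $w=w_0w_1\in D_{k-1}$. Every power of $w$ is read by a path within $K_b$ that occurs at height $i+b$. For a large power, this path contains a cycle that reads a positive power of $w$ and also occurs at height $i+b$. The cycle visits $c$ while reading its factor $w_b$.

Repeating the two cycles, we may assume that they read the same power $v$ of $w$. Let them be based at $p$ (for $b=0$) and $q$ (for $b=1$). State $p$ accepts a suffix $y$ of a member of $D_n$, with $\|y\|=-i$. State $q$ is reached by a prefix $x$ of a member of $D_n$, with $\|x\|=i+1$. By Lemmas~\ref{lem:sound} and~\ref{lem:cross}, $v^jy\models q$ for some $j$, and so $xv^jy\in L$. This sequence has height $1$, and its prefixes have heights in $[0,n+1]$, a contradiction.
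\end{proof}

\subsection{Two Families of Properties}

The language $D_n$ has an NFA whose $n+1$ states are the heights. The next theorem shows that Lemma~\ref{lem:double} is exact for it.

\begin{theorem}[Bounded Buffer]\label{thm:buffer}
For all $n\ge1$, $\tc(D_n)=2^n$. The minimum is attained by deleting only unreachable and unsatisfiable states from a tableau.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:double} gives the lower bound. For the upper bound, read $\pi$ from right to left with a register of $n$ bits, initially all $0$. Letter $d$ changes the first $0$ to $1$, and letter $u$ changes the first $1$ to $0$. If there is no such bit, the step \emph{fails} and changes nothing. Then $\pi\in D_n$ iff no step fails and all bits end as $0$.

After a $u$, bit $k$ is $0$ iff it was $0$ or all earlier bits were. After a $d$, it is $0$ iff it was $0$ and some earlier bit was. Hence ``bit $k$ ends as $0$'' is expressed by
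\[
\zeta_k=\Bigl(a\lor\bigvee_{j<k}\X\zeta_j\Bigr)\U\Bigl(\fin\lor\bigl(a\land\bigwedge_{j<k}\X\zeta_j\bigr)\Bigr).
\]
Let $\xi_k$ be the PNF of $\lnot\zeta_k$. The absence of failure is expressed by
\[
\gamma=\Bigl(\bigwedge_k(\X\zeta_k\lor\X\xi_k)\land\bigvee_k\bigl((a\land\X\xi_k)\lor(\lnot a\land\X\zeta_k)\bigr)\Bigr)\U\fin ,
\]
so $\phi=\gamma\land\bigwedge_k\zeta_k$ defines $D_n$.

The options that arise contain only $\gamma$, the $\zeta_k$, the $\xi_k$ and constants. Every option of $\gamma$ other than $\{\false\}$ contains $\gamma$ and, for each $k$, at least one of $\zeta_k$ and $\xi_k$. Predecessors of satisfiable states are satisfiable. By induction along paths, every reachable satisfiable state, including $\{\phi\}$, is therefore equivalent to a set consisting of $\gamma$ and exactly one of $\zeta_k,\xi_k$ for each $k$. There are $2^n$ such sets.
\end{proof}

Lemma~\ref{lem:double} leaves $L$ unconstrained on sequences whose heights range widely. A small NFA can exploit this freedom. Define
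\[
L_m=\{xy\mid \|x\|\equiv0 \ (\mathrm{mod}\ m)\ \text{ and }\ \|y\|\equiv0\ (\mathrm{mod}\ m+1)\}.
\]

\begin{theorem}[Quadratic Exponent]\label{thm:quadratic}
For all $m\ge2$, the language $L_m$ is star-free, has an NFA with $2m+1$ states, and satisfies $\tc(L_m)\ge2^{m^2-2}$.
\end{theorem}
\begin{proof}
Take a counter modulo $m$ and a counter modulo $m+1$. Start at the zero of the first, give that state also the outgoing transitions of the zero of the second, and accept at both zeros. This NFA recognizes $L_m$.

A sequence $\pi$ lies in $L_m$ iff some prefix has a height $j$ with $j\equiv0\pmod m$ and $j\equiv\|\pi\|\pmod{m+1}$. These conditions describe one residue class modulo $m(m+1)$, and the heights of the prefixes of $\pi$ form an interval. Now let $k\ge m(m+1)$, and compare $xw^ky$ with $xw^{k+1}y$. If $\|w\|\ne0$, both intervals meet every residue class, so both sequences lie in $L_m$. If $\|w\|=0$, the sequences have the same height and the same interval. Hence $L_m$ is star-free.

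Taking $j=0$ shows that $L_m$ contains every sequence of height $0$. For a sequence of height $1$ the required class is that of $m^2$, which misses $[0,m^2-1]$. Lemma~\ref{lem:double} thus applies with $n=m^2-2$.
\end{proof}

\noindent
Taking $m=\lfloor(n-1)/2\rfloor$ gives the bound $2^{n^2/4-O(n)}$ for $n$-state NFAs.

\section{Labeling an Automaton with Formulas}

In this section and the next, $L\subseteq\Sigma^*$ is star-free and $h\colon\Sigma^*\to\cM$ is its syntactic morphism. For states of an NFA and $m\in\cM$, write $r\xrightarrow{m}r'$ if \emph{some} sequence with image $m$ leads from $r$ to $r'$.

\begin{definition}[Focused NFA]
Let $e\in\cM$ be idempotent. An element $m\in\cM$ is an \emph{$e$-outlook} of state $r$ if $\cM m=\cM e$ and $r\xrightarrow{m}r'\xrightarrow{e}r'$ for some $r'$. An NFA is \emph{focused} if each state has at most one $e$-outlook for each idempotent $e$.
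\end{definition}

\noindent
Informally, a state that can read a long periodic input determines the phase of that input, as far as $h$ can see it. The rest of this section proves the following theorem.

\begin{theorem}[Labeling]\label{thm:label}
If $L$ is recognized by a focused NFA with $N$ states, then $L$ has a pruned tableau with at most $N+1$ states.
\end{theorem}

\subsection{The Formulas}

Let the NFA be $\cB$, with state set $R$, start states $R_0$ and accepting states $F$. We may assume $N\ge1$. A \emph{sweep} is a list of all subsets of $R$ that ends with $R$. Let $P_1,P_2,\ldots$ repeat a sweep forever, and put $P_0=R$ and $\psi_0=\true$. The formula $\psi_i$ defined next over-approximates what the states of $P_i$ accept, by treating $P_i$ as though it were a single state.

Let $\lambda_i(r)=\{\psi_b\mid b\le i,\ r\in P_b\}$. For $i\ge1$ and a transition $\tau=(r,A,r')$, let
\[
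\theta_i(\tau)=\bigwedge_{a\in A}a\ \land\bigwedge_{a\in\AP\setminus A}\lnot a\ \land\bigwedge_{\psi\in\lambda_{i-1}(r')}\X\psi .
\]
Let $\alpha_i$ be the disjunction of the $\theta_i(\tau)$ with $r\in P_i$ and $r'\in P_i$. Let $\beta_i$ be the disjunction of those with $r\in P_i$ and $r'\notin P_i$, together with $\fin$ if $P_i$ meets $F$. Put $\psi_i=\alpha_i\U\beta_i$. Finally, let $\Lambda_j(r)=\lambda_{j2^N}(r)$ be the label of $r$ after $j$ sweeps.

\begin{lemma}[Labels Respect Transitions]\label{lem:hom}
Let $j\ge1$. If $r\in F$ then $\varepsilon\models\Lambda_j(r)$. If $(r,A,r')$ is a transition of $\cB$, then $\Lambda_j(r')$ is a union of options on $A$, one for each formula in $\Lambda_j(r)$.
\end{lemma}
\begin{proof}
The disjuncts $\fin$ give the first claim. For the second, let $i\ge1$ and $r\in P_i$. If $r'\notin P_i$ then $\beta_i$ gives $\psi_i$ the option $\lambda_{i-1}(r')$. If $r'\in P_i$ then $\alpha_i$ gives it the option $\lambda_{i-1}(r')\cup\{\psi_i\}$. In both cases this option is $\lambda_i(r')$. Also, $\psi_0$ has the option $\emptyset$. So each formula of $\Lambda_j(r)$ has an option contained in $\Lambda_j(r')$, and the last formula of sweep $j$, which lies in $\Lambda_j(r)$, has $\Lambda_j(r')$ itself as an option.
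\end{proof}

\subsection{Finitely Many Sweeps Suffice}

Fix a sequence $\pi$. Call a pair $(r,t)$ \emph{$j$-viable} if $\pi(t)\models\Lambda_j(r)$; this condition strengthens as $j$ grows. Call a transition $(r,A,r')$ \emph{$j$-enabled at $t$} if $t<|\pi|$, $A=\pi_t$ and $(r',t+1)$ is $j$-viable.

\begin{lemma}[One Sweep]\label{lem:sweep}
Let $(r,s)$ be $(j+1)$-viable.
\begin{enumerate}
\item If $s=|\pi|$ then $r\in F$. Otherwise some transition leaving $r$ is $j$-enabled at $s$.
\item If $s<t\le|\pi|$, there is a path from $r$ to some $r'$ such that $(r',t)$ is $j$-viable and each transition of the path is $j$-enabled at some position in $[s,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$ belong to sweep $j+1$. Since $\theta_i(\tau)$ has the conjunct $\X\true$, it can hold of $\pi(x)$ only if $\tau$ is $j$-enabled at $x$. For Part~1 choose $i$ with $P_i=\{r\}$. Then $\pi(s)$ satisfies $\psi_i$, and so satisfies $\alpha_i$ or $\beta_i$.

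For Part~2 choose $i$ so that $P_i$ is the set of states reachable from $r$ by transitions that are $j$-enabled somewhere in $[s,t)$. Then $\beta_i$ fails throughout $[s,t)$. As $\pi(s)\models\psi_i$, we have $\pi(t-1)\models\alpha_i$, which supplies $r'\in P_i$ with $(r',t)$ $j$-viable.
\end{proof}

The path in Part~2 need not read $\pi[s,t]$. Focus is what allows us to control its image. We use the following form of Simon's theorem~\cite{simon}. Letters have \emph{rank} $0$. A sequence has rank at most $H+1$ if it is a product of blocks of rank at most $H$, where either there are at most two blocks or all blocks have the same idempotent image under $h$. The theorem states that, since $\cM$ is finite, the ranks of all non-empty sequences are bounded.

\begin{lemma}[Many Sweeps]\label{lem:many}
Let $f(0)=1$ and $f(H+1)=(N+3)f(H)+1$. Suppose that $\pi[s,t]$ has rank at most $H$, that $s\le x\le t$, and that $(r,x)$ is $(j+f(H))$-viable. Then $r\xrightarrow{h(\pi[x,t])}r'$ for some $r'$ such that $(r',t)$ is $j$-viable.
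\end{lemma}
\begin{proof}
The proof is by induction on $H$. The case $x=t$ is trivial, and Lemma~\ref{lem:sweep}(1) handles a single letter. For rank $H+1$, let the blocks have boundaries $s=t_0<\dots<t_k=t$, and let $t_i$ be the first boundary with $t_i\ge x$. One use of the induction hypothesis advances to the end of a block and lowers the viability index by $f(H)$. If $i\ge k-N-1$, then $N+2$ uses suffice. This covers the case $k\le2$.

Otherwise all blocks have the same idempotent image $e$. Put $t^-=t_{k-N-1}>t_i$ and $j'=j+(N+2)f(H)$. For $y\in[t_i,t^-]$ put $m_y=h(\pi[y,t])$. Then $m_y=m_ye$ and $h(\pi[s,y])m_y=e$, so $\cM m_y=\cM e$. Write $\rho(p)$ for the unique $e$-outlook of $p$, if there is one.

We claim that $\rho(p)=m_y$ whenever $(p,y)$ is $j'$-viable and $y\in[t_i,t^-]$. Use the induction hypothesis to advance to the first boundary at or after $y$, and then across $N+1$ further blocks. Two of the states obtained at the ends of these blocks coincide. Calling that state $p^*$, we have $p\xrightarrow{m_y}p^*\xrightarrow{e}p^*$, which proves the claim.

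If $(p,A,p')$ is $j'$-enabled at $y\in[t_i,t^-)$, then $\rho(p')=m_{y+1}$ by the claim. Prefixing the transition shows that $m_y$ is an $e$-outlook of $p$. Hence
\begin{equation}\label{eq:rho}
\rho(p)=h(A)\rho(p').
\end{equation}

Now advance from $(r,x)$ to a $(j'+1)$-viable pair $(r_1,t_i)$. Apply Lemma~\ref{lem:sweep}(2) between $t_i$ and $t^-$. It gives a path from $r_1$ to some $r_2$, reading a sequence $v$, such that $(r_2,t^-)$ is $j'$-viable and every transition satisfies~\eqref{eq:rho}. Therefore
\[
e=\rho(r_1)=h(v)\rho(r_2)=h(v)e .
\]
Advancing across the last $N+1$ blocks gives $r_2\xrightarrow{e}r'$ with $(r',t)$ $j$-viable. The whole path from $r$ to $r'$ has image $h(\pi[x,t_i])h(v)e=h(\pi[x,t_i])e=h(\pi[x,t])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Let $H$ bound all ranks, let $J=f(H)+1$, and put
\[
\phi=\bigvee_{r\in R_0}\bigwedge\Lambda_J(r).
\]
Suppose $\pi\models\phi$, so that $(r,0)$ is $J$-viable for some $r\in R_0$. By Lemma~\ref{lem:many}, or trivially if $\pi=\varepsilon$, we have $r\xrightarrow{h(\pi)}r'$ with $(r',|\pi|)$ $1$-viable. Lemma~\ref{lem:sweep}(1) gives $r'\in F$. Thus $L$ contains a sequence with the same image as $\pi$, and so contains $\pi$.

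Let $T$ be the restriction of $M_\phi$ to $\{\phi\}$ and the sets $\Lambda_J(r)$ for reachable $r$. By Lemma~\ref{lem:hom} these sets are states of $M_\phi$, and each accepting run of $\cB$ becomes an accepting run of $T$ when its first state is replaced by $\{\phi\}$ and the others by their labels. Hence $L\subseteq L(T)\subseteq\den\phi\subseteq L$.
\end{proof}

\section{A Construction of Small Pruned Tableaux}

This section proves the general upper bound by building a small focused NFA.

\begin{theorem}[Upper Bound]\label{thm:upper}
If a star-free language $L$ is recognized by an NFA with $n\ge2$ states, then $L$ has a pruned tableau with $2^{O(n^2\log n)}$ states. The implied constant does not depend on $\AP$.
\end{theorem}

Let the NFA be $\cA$, with state set $Q$. Let $g(x)$ be the Boolean transition matrix of sequence $x$, and let $\cN=g(\Sigma^*)$. Then $h=\eta\circ g$ for a surjective morphism $\eta\colon\cN\to\cM$, and so $|\cM|\le2^{n^2}$.

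For $X\subseteq Q$, let $g(x)X$ be the set of states from which $x$ can lead into $X$. Matrices act on families of sets member by member. The \emph{span} of a family consists of all unions of its members, including $\emptyset$. The \emph{column space} $\col(m)=\{mX\mid X\subseteq Q\}$ is the span of the columns $m\{q\}$. An idempotent $E$ fixes every member of $\col(E)$, so
\begin{equation}\label{eq:col}
\col(m)\subseteq\col(E)\quad\text{implies}\quad Em=m .
\end{equation}

The main step is an automaton whose loops reveal something about every input that can follow them.

\begin{lemma}[Informative Loops]\label{lem:loops}
There is an NFA $\cC$ with $2^{O(n^2\log n)}$ states such that the following hold.
\begin{enumerate}
\item Every sequence is accepted from some state.
\item Suppose that state $c$ accepts $\pi$, that $w$ leads from $c$ to $c$, and that $g(w)$ is idempotent. Then $g(w)\cN=g(x)\cN$ for some prefix $x$ of $\pi$.
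\end{enumerate}
\end{lemma}

\noindent
Storing the matrices of many prefixes would be too expensive. Instead $\cC$ guesses $n$ disjoint trajectories through $\cA$, and records the order in which states can join them.

\subsection{Tokens and Zones}

Fix $\pi$ of length $\ell$, and write $g[t,s]$ for $g(\pi[t,s])$. \emph{Step} $t$ joins positions $t$ and $t+1$.

\begin{definition}[Marking]
A \emph{marking} of $\pi$ assigns to each position $t$ a bijection $\kappa_t\colon\{1,\ldots,n\}\to Q$; we say that \emph{token} $i$ is at $\kappa_t(i)$. Let $Q^i_t=Q\setminus\{\kappa_t(1),\ldots,\kappa_t(i-1)\}$. Define sets $B^i_t$ from right to left, starting with $B^i_\ell=Q^i_\ell$. If $Q^i_t\cap g(\pi_t)B^i_{t+1}$ is non-empty, it is $B^i_t$. Otherwise $B^i_t=Q^i_t$, and token $i$ \emph{restarts} at step $t$. The marking is \emph{valid} if $(\kappa_t(i),\pi_t,\kappa_{t+1}(i))$ is a transition of $\cA$ whenever $i$ does not restart at step $t$.
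\end{definition}

\begin{lemma}[Properties of Markings]\label{lem:mark}
Every sequence has a valid marking. If token $i$ restarts at steps $x<x'$, then every path of $\cA$ along $\pi[x,x']$ meets a token smaller than $i$ at some position in $[x,x']$.
\end{lemma}
\begin{proof}
Place the tokens in increasing order. The sets $B^i_t$ and the restarts of $i$ depend only on the smaller tokens. The restarts cut the positions into intervals. Within an interval, each state of $B^i_t$ has a successor in $B^i_{t+1}$, so token $i$ can follow a path through these non-empty sets.

For the second claim we may take $x'$ to be the first restart of $i$ after $x$. A path that avoids the smaller tokens ends in $Q^i_{x'}=B^i_{x'}$, and by backward induction it is in $B^i_t$ for $x<t\le x'$. Its first state then lies in $Q^i_x\cap g(\pi_x)B^i_{x+1}$, which is empty.
\end{proof}

Fix a valid marking. Let $b_x$ be the least token that restarts at step $x$, or $n+1$ if none does.

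\begin{definition}[Signatures and Zones]
For $t\le s$, let $k\in\{0,\ldots,n\}$ be largest such that $b_x>k$ for all $x\in[t,s)$. The \emph{signature} $\sigma[t,s]$ is the list of the $k$ sets $g[t,s]\{\kappa_s(i)\}$, for $1\le i\le k$. A \emph{zone at $t$} is a maximal set of positions $s\ge t$ with the same signature $\sigma[t,s]$. The \emph{space} of the zone is the span of that signature.
\end{definition}

As $s$ increases, the list can only shorten. Its remaining sets can only grow, since their tokens follow transitions. Each set grows at most $n-1$ times and is dropped at most once. So zones are intervals, and there are at most $n^2+1$ zones at $t$.

For $s>t$, we obtain $\sigma[t,s]$ by truncating $\sigma[t+1,s]$ to at most $b_t-1$ sets and applying $g(\pi_t)$ to each. The zones at $t$ therefore arise from $\{t\}$ and the zones at $t+1$ by merging neighbors.

Consider a zone with left end $z$ and a signature of length $k$. Call a position $s$ in it \emph{ripe} if $b_x=k+1$ for at least two steps $x\in[z,s)$.

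\begin{lemma}[Ripe Positions]\label{lem:ripe}
If $s$ is ripe in a zone at $t$ with space $V$, then $\col(g[t,s])=V$.
\end{lemma}
\begin{proof}
The signature consists of columns of $g[t,s]$, and of all of them if $k=n$. Suppose $k<n$, and let $p\in g[t,s]\{q\}$. Token $k+1$ restarts twice in $[z,s)$. By Lemma~\ref{lem:mark}, a path from $p$ to $q$ along $\pi[t,s]$ meets a token $i\le k$ at a position $s'\in[z,s]$. Thus
\[
p\in g[t,s']\{\kappa_{s'}(i)\}\subseteq g[t,s]\{q\}.
\]
The middle set belongs to the signature, as $s'$ lies in the zone. So every column of $g[t,s]$ lies in $V$.
\end{proof}

Matrices with equal column spaces need not generate the same right ideal of the submonoid $\cN$. The next notion addresses this.

\begin{definition}[Anchors]
Let $Z$ be a zone at $t$ with right end $s$ and space $V$. Suppose that $s>t$, and that the zone at $t+1$ with right end $s$ has a space $V'$ such that $V=g(\pi_t)V'$ and $V'=yV$ for some $y\in\cN$. Then $Z$ inherits the \emph{anchor} of that zone. In all other cases the anchor of $Z$ is $t$. We call $Z$ \emph{certified} if its anchor lies in $Z$ and is ripe there.
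\end{definition}

\begin{lemma}[Certified Zones]\label{lem:cert}
If a certified zone at $t$ has anchor $o$ and space $\col(E)$, where $E\in\cN$ is idempotent, then $g[t,o]\cN=E\cN$.
\end{lemma}
\begin{proof}
Every zone at $t$, with anchor $o$ and space $V$, satisfies $g[t,o]\,y\,V=V$ for some $y\in\cN$. If $o=t$, take the identity. If the anchor is inherited, then by induction $g[t+1,o]\,y'V'=V'$ for some $y'$, and $V'=y''V$ for some $y''$. Hence $g[t,o]\,y'y''V=g(\pi_t)V'=V$.

For the given zone put $m=g[t,o]$. Lemma~\ref{lem:ripe} and~\eqref{eq:col} give $m=Em\in E\cN$. Also $my$ permutes the finite family $V=\col(E)$, so some positive power $(my)^j$ fixes every column of $E$. Thus $E=(my)^jE\in m\cN$.
\end{proof}

\subsection{The Automaton $\cC$}

The \emph{landmarks} at $t$ are the ends and the anchors of the zones at $t$. The \emph{record} at $t$ consists of the following data.
\begin{enumerate}
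\item The bijection $\kappa_t$ and the sets $B^1_t,\ldots,B^n_t$.
\item The signatures of the zones, from left to right.
\item The place of each zone's ends and anchor in the sorted list of landmarks. The positions themselves are not stored.
\item For consecutive landmarks $s<s'$, the two smallest of $b_s,\ldots,b_{s'-1}$, counted with multiplicity (or just $b_s$, if $s'=s+1$).
\end{enumerate}

A record takes $O(n^2\log n)$ bits. Item~1 takes $O(n^2)$. Item~2 is determined by the length of each signature and, for each $i$ and $q$, the first zone (if any) whose $i$th set contains $q$. Items~3 and~4 take $O(\log n)$ bits for each of $O(n^2)$ zones and landmarks. The record shows which zones are certified, because all steps inside a zone with a signature of length $k$ have $b_x\ge k+1$.

The record at $t$ is determined by the record at $t+1$, the letter $\pi_t$ and the bijection $\kappa_t$. These data give the sets $B^i_t$ and the value $b_t$, and hence the new signatures, the mergers and the inherited anchors. Every new landmark is either $t$ or an old landmark, and $t+1$ is an old landmark, so Items~3 and~4 can be updated too. The same data decide whether step $t$ is valid.

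The states of $\cC$ are the records of validly marked sequences at position $0$, and the accepting states are those of $\varepsilon$. There is a transition $(c,A,c')$ if $c$ results from $c'$ by the update for $A$ and some bijection that makes the step valid. Thus $c$ accepts $\pi$ iff $c$ is the record at $0$ for some valid marking of $\pi$.

\begin{proof}[Proof of Lemma~\ref{lem:loops}]
Part~1 follows from Lemma~\ref{lem:mark}. Part~2 is trivial if $w=\varepsilon$, so let $p=|w|>0$ and $E=g(w)$. Prefix an accepting run from $c$ on $\pi$ with more and more copies of the loop. This yields a valid marking of $\cdots www\pi$, with $\pi$ starting at position $0$. The records at positions $t\le0$ have period $p$, and they equal $c$ at multiples of $p$.

For $t\le s\le0$, the signature $\sigma[t,s]$ depends only on $t\bmod p$ and $s-t$. For each residue it changes finitely often as $s-t$ grows. So there is $\Delta\ge p$ such that $\sigma[t,s]=\sigma[t,0]$ whenever $t+\Delta\le s\le0$. This signature has length $k=\min_{x<0}b_x-1$.

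For $t\le-\Delta-2p$, let $Z_t$ be the zone at $t$ containing position $0$, and let $V_t$ be its space. The zone contains $[t+\Delta,0]$, and $b_x=k+1$ at least once in every period. Hence every position $s\ge t+\Delta+2p$ of $Z_t$ is ripe. In particular $V_t=\col(g[t,0])$, by Lemma~\ref{lem:ripe}. Since $E$ is idempotent, $V_{t-p}=V_t$. For $t<-\Delta-2p$ we therefore have
\[
V_t=g(\pi_t)V_{t+1}\qquad\text{and}\qquad V_{t+1}=V_{t+1-p}=g[t+1-p,t]\,V_t .
\]

As $t$ decreases, the right end of $Z_t$ never moves left and never exceeds $|\pi|$, so it is eventually constant. From then on, the displayed equations show that $Z_t$ inherits the anchor of $Z_{t+1}$. The anchor is thus eventually a fixed position $o$, and an anchor never exceeds the right end of its zone. Once $t+\Delta+2p\le o$ also holds, $Z_t$ is certified.

Taking $t$ to be a multiple of $p$, we see that the record $c$ shows a certified zone with space $\col(E)$. But $c$ is also the record at position $0$. Lemma~\ref{lem:cert}, applied at that position, gives the required prefix of $\pi$.
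\end{proof}

\subsection{The Focused Automaton}

Call a right ideal of $\cM$ \emph{regular} if it has the form $e\cM$ for an idempotent $e$. Let $\Gamma(\pi)$ be the set of regular ideals of the form $h(x)\cM$, where $x$ is a prefix of $\pi$. This set is a chain under inclusion.

\begin{lemma}[Counting Chains]\label{lem:chains}
There are $2^{O(n^2\log n)}$ chains of regular right ideals in $\cM$.
\end{lemma}
\begin{proof}
Let $e_1\cM\supsetneq\dots\supsetneq e_k\cM$, with each $e_j$ idempotent, so that $e_{j-1}e_j=e_j$. Choose $Y_j\in\cN$ with $\eta(Y_j)=e_j$. Let $E_0$ be the identity, and let $E_j$ be the idempotent power of $E_{j-1}Y_j$. Then $\eta(E_j)=e_j$, and the spaces $V_j=\col(E_j)$ decrease. By~\eqref{eq:col}, idempotents of $\cN$ with the same column space generate the same right ideal. So $V_j$ determines $e_j\cM$, the decrease is strict, and it suffices to count the sequences $V_1,\ldots,V_k$.

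Let $V_j(q)$ be the intersection of the members of $V_j$ that contain $q$, or $Q$ if there are none. We claim that $V_j$ is the span of those sets $V_j(q)$ that belong to $V_j$. Let $p\in X\in V_j$. As $X=E_jX$, there is a path of length $n+1$ from $p$ in the graph of $E_j$ that stays in $X$. Some state $q$ occurs twice on it after the first step. By idempotence, $p,q\in E_j\{q\}\subseteq X$. Every member of $V_j$ containing $q$ includes $E_j\{q\}$, so $V_j(q)=E_j\{q\}\in V_j$. This proves the claim.

For fixed $q$, the set $V_j(q)$ grows with $j$ and takes at most $n$ values. While it is constant, it can leave $V_j$ but cannot return. Thus the set or its membership changes at most $2n$ times, and the claim gives $k\le2n^2+1$. The sequence is determined by $k$, by the first index (if any) at which $p\in V_j(q)$ for each pair $p,q$, and by the initial memberships and the indices at which they change. These data take $O(n^2\log n)$ bits.
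\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Define an NFA $\cB$ whose states are the triples $(c,\Gamma(\pi),h(\pi))$ such that $c$ accepts $\pi$ in $\cC$. Whenever $(c,A,c')$ is a transition of $\cC$ and $c'$ accepts $\pi$, include a transition on $A$ from $(c,\Gamma(A\pi),h(A\pi))$ to $(c',\Gamma(\pi),h(\pi))$. The start states are the triples arising from some $\pi\in L$, and the accepting states are those arising from $\varepsilon$.

By Lemmas~\ref{lem:loops} and~\ref{lem:chains}, there are $2^{O(n^2\log n)}$ states. Along an accepting run the third component is the image of the remaining input, so $L(\cB)\subseteq L$. Lemma~\ref{lem:loops}(1) gives the reverse inclusion. By Theorem~\ref{thm:label}, it remains to show that $\cB$ is focused.

Let $m$ be an $e$-outlook of $r$. Choose $x$ leading from $r$ to $r'$ and a loop $w$ at $r'$, with $h(x)=m$ and $h(w)=e$. Replacing $w$ by a power, we may assume that $g(w)$ is idempotent. Apply Lemma~\ref{lem:loops}(2) to a sequence from which $r'$ arises, and then apply $\eta$. This shows that $e\cM$ belongs to the chain of $r'$.

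We now carry this ideal backward along $x$. If $I\in\Gamma(\pi)$ and $h(A)I$ is regular, then $h(A)I\in\Gamma(A\pi)$. For a suffix $x'$ of $x$, put $m'=h(x')e$. As $\cM m=\cM e$, we have $m=me\in\cM m'$, and so $e=zm'$ for some $z$. Then $m'zm'=m'$, which means that $m'z$ is an idempotent generating $m'\cM$. All the ideals $h(x')e\cM$ are therefore regular. It follows that $m\cM=me\cM$ belongs to the chain of $r$.

Finally, let $m_1$ and $m_2$ be $e$-outlooks of $r$. Their right ideals lie in one chain, so we may assume $m_2=m_1y$ for some $y$. As $\cM m_1=\cM m_2$, we also have $m_1=zm_2=zm_1y$ for some $z$. Thus $m_1=z^km_1y^k$ for all $k$. Since $L$ is star-free, $y^k=y^{k+1}$ for some $k$, and then $m_2=z^km_1y^{k+1}=m_1$.
\end{proof}

\subsection{Discussion of the Bounds}

\paragraph{Scope of the lower bounds}
Lemmas~\ref{lem:cross} and~\ref{lem:double} use only that obligations can be ordered so that each is passed on, soundly, to itself or to earlier ones. They therefore apply to the subset construction for any very weak alternating automaton on finite sequences. They do not cover reductions that abandon this structure, such as further pruning after equivalent states have been merged. Nor is it costly merely to describe states by formulas: every state of the minimal deterministic automaton of a star-free language accepts a star-free language. The cost comes from justifying transitions one subformula at a time.

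\paragraph{Scope of the upper bound}
Theorem~\ref{thm:upper} is not a practical translation, since its formula is very long. Its pruning may remove satisfiable states, so a remaining state may accept only some of the models of its label. We do not prove the same bound for the reachable part of an unpruned tableau.

\section{Conclusion}

This paper has measured the cost of the link between automaton states and subformulas in the Finite LTL tableau, assuming perfect rewriting and pruning. A buffer of capacity $n$ needs exactly $2^n$ inequivalent states. For star-free properties with $n$-state NFAs, the worst case lies between $2^{n^2/4-O(n)}$ and $2^{O(n^2\log n)}$, and so exceeds the cost of determinization.

The factor $\log n$ between the two exponents remains open. It would also be useful to know how much larger the best tableau can be when only unreachable and unsatisfiable states may be deleted.

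\begin{thebibliography}{99}
\bibitem{bls} U.~Boker, K.~Lehtinen, and S.~Sickert. On the translation of automata to linear temporal logic. In \emph{FoSSaCS}, 2022. arXiv:2201.10267.
\bibitem{bbgmz} R.~Borelli, D.~Bresolin, L.~Geatti, A.~Montanari, and M.~Zavatteri. The $\Sigma$-chain product: A succinct model of automata (de)composition. arXiv:2607.16884, 2026.
\bibitem{bgmm} R.~Borelli, L.~Geatti, M.~Montali, and A.~Montanari. On cascades of reset automata. In \emph{STACS}, 2025.
\bibitem{chrobak} M.~Chrobak. Finite automata and unary languages. \emph{Theoretical Computer Science}, 47:149--158, 1986.
\bibitem{dg} V.~Diekert and P.~Gastin. First-order definable languages. In \emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.
\bibitem{djw} S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz. How much memory is needed to win infinite games? In \emph{LICS}, 1997.
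\bibitem{eilenberg} S.~Eilenberg. \emph{Automata, Languages, and Machines}, volume~B. Academic Press, 1976.
\bibitem{eh} K.~Etessami and G.~J. Holzmann. Optimizing B\"uchi automata. In \emph{CONCUR}, 2000.
\bibitem{ew} K.~Etessami and T.~Wilke. An until hierarchy and other applications of an Ehrenfeucht--Fra\"iss\'e game for temporal logic. \emph{Information and Computation}, 160:88--108, 2000.
\bibitem{go} P.~Gastin and D.~Oddoux. Fast LTL to B\"uchi automata translation. In \emph{CAV}, 2001.
\bibitem{gh} Y.~Gurevich and L.~Harrington. Trees, automata, and games. In \emph{STOC}, 1982.
\bibitem{hc} S.~Huang and R.~Cleaveland. A tableau construction for finite linear-time temporal logic. arXiv:1910.09339, 2019.
\bibitem{jecker} I.~Jecker. A Ramsey theorem for finite monoids. In \emph{STACS}, 2021. arXiv:2101.05895.
\bibitem{kv} O.~Kupferman and M.~Y. Vardi. Weak alternating automata are not that weak. \emph{ACM Transactions on Computational Logic}, 2(3):408--429, 2001.
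\bibitem{mp} O.~Maler and A.~Pnueli. Tight bounds on the complexity of cascaded decomposition of automata. In \emph{FOCS}, 1990.
\bibitem{simon} I.~Simon. Factorization forests of finite height. \emph{Theoretical Computer Science}, 72:65--94, 1990.
\bibitem{sb} F.~Somenzi and R.~Bloem. Efficient B\"uchi automata from LTL formulae. In \emph{CAV}, 2000.
\bibitem{st} M.~Sulzmann and P.~Thiemann. LTL semantic tableaux and alternating $\omega$-automata via linear factors. arXiv:1710.06678, 2017.
\bibitem{wolper} P.~Wolper. The tableau method for temporal logic: An overview. \emph{Logique et Analyse}, 28:119--136, 1985.
\end{thebibliography}
\end{document}
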